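# The Surplus in the Levin-Leu Key Inequality Asymptotically Halves the Lead Required by Adaptive Levin-Robbins-Leu Procedures for Selecting a Fixed Fraction of Many Populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The key inequality of Levin and Leu asserts that early eliminations and recruitments in a Levin-Robbins-Leu procedure for selecting the best $b$ of $c$ binomial populations leave an expected surplus over the lower bound formula. We ask what these surpluses add up to. Let $r$ be the lead the procedure requires, let $\omega>1$ be the odds ratio between the $b$th and $(b+1)$st best populations, and let $s$ and $t$ populations share these two odds. For fixed populations and $r\to\infty$, the formula allows an error probability asymptotic to $st\,\omega^{-r}$. We show that with elimination and recruitment the true value is asymptotic to $(s+t-1)\omega^{-r}$. We then prove that for all $b$, $c$ and $r$, whenever that odds ratio is at least $\omega$, each adaptive procedure errs with probability at most $\gamma(\omega)(c\log c)\,\omega^{-r}$. If $\omega$ and the target probability are fixed and $c\to\infty$ with $b/c$ bounded away from 0 and 1, the smallest adequate lead is $\log_\omega c+O(\log\log c)$, asymptotically half of what the formula prescribes.

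## 1. INTRODUCTION

Levin and Leu (2013, 2020) studied an inequality, $F(a)>0$, which implies a lower bound formula for the probability of correct selection in the adaptive Levin-Robbins-Leu (LRL) procedures. These procedures select $b$ of $c$ coins by tossing them in rounds and retiring a coin once it is $r$ heads behind, or $r$ heads ahead of, the relevant competitor. For $b=1$ the formula was conjectured by Levin and Robbins (1981) and proved by Leu and Levin (1999). For general $b$, Leu and Levin (2008) proved it for the procedure without early retirement and conjectured it for the adaptive ones. Levin and Leu (2020) derived the key inequality from the positivity of multi-index cumulative sums, which they verified for $c\le6$.

That work concerns the sign of $F(a)$. Its size also has a meaning. Up to a positive factor, $F(a)$ is the expected amount by which one elimination increases the value of the formula, and these increments sum to the difference between the true probability of correct selection and the formula. Because the formula is used to choose $r$, a large surplus means that experiments are designed with a longer lead than they need.

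Our aims are (i) to find the first-order size of the surplus as $r\to\infty$, and (ii) to turn the surplus into a guarantee valid for every $r$ throughout the preference zone, where the odds ratio between the $b$th and $(b+1)$st best coins is at least $\omega$. In its least favorable case the formula charges about $\omega^{-r}$ for each of the $b(c-b)$ pairs consisting of a good and a bad coin. Theorem 3.1 shows that with elimination and recruitment the correct asymptotic charge in that case is $(c-1)\omega^{-r}$. Theorem 3.2 gives a nonasymptotic bound whose coefficient is of order $c\log c$ for fixed $\omega$. Theorem 4.1 shows that the resulting choice of $r$ is first-order optimal when a fixed fraction of many coins is selected. These results neither assume nor prove the key inequality.

The closest related bound we know is that of Song and Fellouris (2017, Theorem 3.1) for the gap rule, a nonadaptive analogue in multiple testing, and it too has coefficient $b(c-b)$. They note that it can be very conservative and calibrate the rule by simulation, using a mixture of pairwise changes of measure. Fan, Hong and Zhang (2020) replace a multiplicative count of comparisons by an additive one in a different selection problem, and point out that their argument does not apply to their sequential procedure with elimination. We use Wald's change of measure for a pair of coins, which is standard in this subject, and an elementary case of the variation-diminishing property (Karlin, 1968). The main new ingredient is a maximal inequality, Lemma 2.2, which survives the data-dependent retirement of coins.

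## 2. DEFINITIONS AND NOTATION

Let $1\le b<c$ and $r\ge1$ be integers. The coins in $C=\{1,\dots,c\}$ are independent, with success probabilities $1>p_1\ge\dots\ge p_c>0$. Write $q_k=1-p_k$ and $w_k=p_k/q_k$, and assume $w_b>w_{b+1}$. Coins in $B=\{1,\dots,b\}$ are *good* and the others are *bad*. The *tally* $X_k(n)$ is the number of heads in the first $n$ tosses of coin $k$. We regard it as defined for all $n$, even after the coin has been retired. Logarithms without a subscript are natural.

In round $n$, each coin in the *active set* $\mathcal A_n$ is tossed once, starting with $\mathcal A_1=C$. Suppose $b'$ places remain to be filled, and let $u$ and $v$ be the $b'$th and $(b'+1)$st largest active tallies after the toss. If $u-v\ge r$, the $b'$ leaders are recruited, the other active coins are eliminated, and sampling stops. Otherwise:

- procedure E eliminates every active coin with tally at most $u-r$;
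- procedure R recruits every active coin with tally at least $v+r$;
- procedure E/R does both.

The remaining coins keep their tallies and form $\mathcal A_{n+1}$. We call E, R and E/R the *adaptive procedures*. Each stops almost surely, since $r$ consecutive rounds of heads for the current leaders and tails for the rest force it to stop.

A *mistake* is the elimination of a good coin or the recruitment of a bad one. Let $\sigma$ be the first round containing a mistake, so that $P[\mathrm{cs}]=P[\sigma=\infty]$ is the probability of correct selection. In any round $n\le\sigma$ there are exactly $b'$ active good coins. We use four elementary facts.

(i) In a nonterminal round, coins with tally $u$ or $v$ stay active, and the retirements do not change $u$ or $v$. Tallies and their order statistics increase by at most one per round. Hence under E and E/R every eliminated coin has tally exactly $u-r$, and under R and E/R every recruited coin has tally exactly $v+r$.

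(ii) An eliminated coin trails at least $b'$ active coins by $r$ or more. A recruited coin leads at least $|\mathcal A_n|-b'$ active coins by $r$ or more.

(iii) If a coin is recruited, so is every active coin whose tally is at least as large. If a coin is eliminated, so is every active coin whose tally is at least as small.

(iv) The rules do not use the labels of the coins. Moreover, counting tails in place of heads replaces $w_k$ by $1/w_k$ and $b$ by $c-b$, and interchanges good with bad and elimination with recruitment. We call this *duality*.

With $w_S=\prod_{k\in S}w_k$, the lower bound formula is

$$L=w_B^r\Big/\sum_{S\subseteq C,\ |S|=b}w_S^r. \tag{2.1}$$

To connect $P[\mathrm{cs}]-L$ with the key inequality, let $a_1\ge\dots\ge a_c=0$ have $a_b=r$ and exactly $k$ zeros, and let $a^*=(r,\dots,r,0,\dots,0)$ have $b$ positive entries. For $D\subseteq C$, put $m_a(D)=\sum_\pi\prod_\alpha w_{\pi(\alpha)}^{a_\alpha}$, summed over bijections $\pi:\{1,\dots,|D|\}\to D$. The function of Levin and Leu is

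$$F(a)=\sum_{K\subseteq C\setminus B,\ |K|=k}\frac{m_a(C\setminus K)}{m_{a^*}(C\setminus K)}-\binom{c-b}{k}\frac{m_a(C)}{m_{a^*}(C)}.$$

During the experiment, keep track of formula (2.1) for the remaining coins and places, setting it to zero after a mistake. This quantity starts at $L$ and ends at the indicator of correct selection.

Consider an elimination of $k$ coins not preceded by a mistake, and let $C$, $B$, $c$ and $b$ temporarily describe the remaining problem. By (i), the ordered tallies minus their minimum form a vector $a$ as above. Condition on the records of the retired coins and the unlabeled records of the remaining ones. The set $K$ is then eliminated with probability $k!\,m_a(C\setminus K)/m_a(C)$. Formula (2.1) for a set $D\supseteq B$ equals $b!(|D|-b)!\,w_B^r/m_{a^*}(D)$, so the conditional expected increment is

$$\frac{b!\,k!\,(c-b-k)!\,w_B^r}{m_a(C)}\,F(a). \tag{2.2}$$

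Recruitments give the dual expression, and simultaneous eliminations and recruitments may be processed in that order. Thus the *surplus* $P[\mathrm{cs}]-L$ is the expected sum of the terms (2.2) and their duals. We shall evaluate it by studying mistakes directly.

For a good coin $j$ and a bad coin $i$, let $T_{ji}$ interchange their toss sequences. Comparing the probabilities of an outcome and its image gives the *switching identity*

$$\mathbb E\,Y=\mathbb E\left[(Y\circ T_{ji})\,(w_i/w_j)^{X_j(n)-X_i(n)}\right] \tag{2.3}$$

for every function $Y$ of the first $n$ tosses of all coins.

We close this section with two lemmas, both proved in the Appendix. Suppose $w_b/w_{b+1}\ge\omega>1$, and put

$$\theta=\log\omega,\qquad \ell=\theta^{-1}\log(q_{b+1}+\omega p_{b+1})\in(0,1).$$

Let $G_k(n)$ be the event that $X_k(m)+r\ge\ell(m+1)$ for $m=1,\dots,n$.

**Lemma 2.1.** *(a) For each good coin $j$, the probability that $G_j(n)$ fails for some $n$ is at most $\omega^{1-r}$.*

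*(b) If $Y$ is binomial with parameters $n$ and $p_{b+1}$, and $h\ge\ell(n+1)$ is an integer, then $P[Y\ge h]\le(2/\theta)P[Y=h-1]$.*

Let $U_n=B\cap\mathcal A_n$ for $n\le\sigma$, and let $U_n$ be empty otherwise. For any coin $k$ and any bad coin $i$, define

$$N_k(n)=\#\{j\in U_n\setminus\{k\}:X_j(n)<X_k(n)+r\},$$

$$A_i(n)=\omega^r\sum_{\substack{j\in U_n\\ X_j(n)\ge X_i(n)+r}}(w_{b+1}/w_j)^{X_j(n)-X_i(n)}.$$

Thus $N_i$ counts the active good coins below the level $X_i+r$, while $A_i$ is a discounted count of those at or above it. The ratio $A_i/(1+N_i)$ can be as large as $b$, but such a pile-up is unlikely ever to occur. Define

$$\Gamma(m)=\frac{5\omega}{\log\omega}\,\log\left\{6m^2(4+\log_\omega m)\,\frac{\omega+1}{\omega-1}\right\}. \tag{2.4}$$

**Lemma 2.2.** *Under each adaptive procedure, for every bad coin $i$,*

$$\mathbb E\,\sup_{n\ge1}\frac{A_i(n)\,I[G_i(n)]}{1+N_i(n)}\le\Gamma(b).$$

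## 3. MAIN RESULTS

**Theorem 3.1.** *Fix $b$, $c$ and the success probabilities, with $\omega=w_b/w_{b+1}>1$. Suppose exactly $s$ coins have odds $w_b$ and exactly $t$ have odds $w_{b+1}$. As $r\to\infty$, we have $\omega^r(1-L)\to st$, whereas*

$$\omega^r(1-P[\mathrm{cs}])\longrightarrow\begin{cases}t&\text{for procedure E},\\ s&\text{for procedure R},\\ s+t-1&\text{for procedure E/R}.\end{cases}$$

*In particular, the surplus of procedure E/R is $\{(s-1)(t-1)+o(1)\}\,\omega^{-r}$.*

*Proof.* The largest value of $w_S/w_B$ with $S\ne B$ is $1/\omega$, and it is attained by $st$ subsets. This proves the assertion about $L$.

Call the $s+t$ coins in the statement *marginal*. Call a pair $(j,i)$, with $j$ good and $i$ bad, *inverted* in round $n$ if both coins are active and $X_i(n)-X_j(n)\ge r$. By (ii), when $\sigma<\infty$ the number $\nu$ of inverted pairs in round $\sigma$ is at least one. Put $Y_n^{ji}=1/\nu$ if $\sigma=n$ and $(j,i)$ is inverted in that round, and $Y_n^{ji}=0$ otherwise. By (2.3),

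$$1-P[\mathrm{cs}]=\sum_{j\in B}\sum_{i\notin B}\mathbb E\sum_{n\ge1}(Y_n^{ji}\circ T_{ji})\,(w_i/w_j)^{X_j(n)-X_i(n)}. \tag{3.1}$$

The sum over $n$ has at most one nonzero term, and that term is at most $(w_i/w_j)^r$. Up to an error $o(\omega^{-r})$, we may therefore keep only pairs of marginal coins and restrict the expectation to any event whose probability tends to one.

Let $\delta=p_b-p_{b+1}$ and $W=\{n:|n-r/\delta|\le r^{0.6}\}$. Let $\Omega_r$ be the event that

(a) $|X_k(n)-np_k|\le r^{0.55}$ for all $k$ and all $n\le2r/\delta$; and

(b) the order of the $c$ tallies is constant throughout $W$, with all gaps at least $r^{0.4}$.

Kolmogorov's inequality shows that (a) has probability tending to one. For two coins with different success probabilities, (b) follows from (a) when $r$ is large. For two coins with equal success probabilities, the central limit theorem gives a gap of at least $2r^{0.4}$ at the start of $W$ with probability tending to one. By Kolmogorov's inequality, their difference changes by less than $r^{0.4}$ during $W$, again with probability tending to one. Hence $P[\Omega_r]\to1$.

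We now work on $\Omega_r$ with $r$ large. By (a),

$$X_k(n)-X_l(n)<r\quad\text{whenever }p_k\le p_l\text{ and }n\le2r/\delta. \tag{3.2}$$

So no mistake occurs up to round $2r/\delta$. At the end of $W$ every good tally exceeds every bad tally by at least $r$, so sampling has stopped by then.

Consider the first round $n$ in which a marginal coin is retired. If that coin is bad, (ii) and (3.2) show that every active good coin, including a marginal one, leads it by at least $r$. Then (a) gives $n\delta\ge r-2r^{0.55}$. The case of a good coin is dual. Thus all marginal coins are retired during $W$.

Let $j^*$ be the lowest good coin and $i^*$ the highest bad coin in the order (b). Both are marginal, and both are active at the start of $W$. By (i), they remain active through the terminal round, with $u=X_{j^*}$ and $v=X_{i^*}$.

Fix a marginal pair $(j,i)$. Let $\tau$ be the first round in which either coin is retired, and put $e_{ji}=X_j(\tau)-X_i(\tau)-r$. Then

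$$\begin{aligned}e_{ji}&\ge X_j(\tau)-X_{j^*}(\tau)&&\text{if $i$ is retired in round }\tau,\\ e_{ji}&\ge X_{i^*}(\tau)-X_i(\tau)&&\text{if $j$ is retired in round }\tau.\end{aligned} \tag{3.3}$$

In particular $e_{ji}\ge0$. By (i), the first relation is an equality under E and E/R, and the second is an equality under R and E/R.

After applying $T_{ji}$, the decisions before round $\tau$ are unchanged, the first mistake occurs in round $\tau$, and $(j,i)$ is inverted. By (3.2) and the marginality of $i$ and $j$, no other pair is inverted. Therefore (3.1) becomes

$$\omega^r(1-P[\mathrm{cs}])=\mathbb E\Big[\sum_{(j,i)\text{ marginal}}\omega^{-e_{ji}};\ \Omega_r\Big]+o(1).$$

Under E, good coins leave only in the terminal round, so the first line of (3.3) always applies. Thus $e_{ji}=0$ for the $t$ pairs with $j=j^*$, and $e_{ji}\ge r^{0.4}$ for all others. Procedure R is dual. Under E/R, the first line applies when $j=j^*$ and the second when $i=i^*$, so $e_{ji}=0$ for these $s+t-1$ pairs. For every other pair, whichever line applies gives $e_{ji}\ge r^{0.4}$. Q.E.D.

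Theorem 3.1 fixes the coins before letting $r$ grow, so it does not by itself justify a design. The next theorem does.

**Theorem 3.2.** *For each adaptive procedure, all $1\le b<c$, all $r\ge1$, and all success probabilities with $w_b/w_{b+1}\ge\omega>1$,*

$$P[\mathrm{cs}]\ge1-\{c\,\omega+(c-b)\Gamma(b)+b\,\Gamma(c-b)\}\,\omega^{-r}. \tag{3.4}$$

*In particular, $1-P[\mathrm{cs}]\le\gamma(\omega)(c\log c)\,\omega^{-r}$, where $\gamma(\omega)$ depends only on $\omega$.*

*Proof.* Let $Q$ be the probability that $\sigma<\infty$ and a good coin is eliminated in round $\sigma$. For any coin $k$, let $H_k(n)$ be the event that $\sigma\ge n$, that $k$ is eliminated in round $n$, and that $G_k(n)$ holds. By Lemma 2.1(a),

$$Q\le b\,\omega^{1-r}+\sum_{n\ge1}\sum_{j\in B}P[H_j(n)].$$

Suppose $H_j(n)$ occurs for a good coin $j$. By (ii), at least $b'$ active coins lead $j$ by $r$ or more. Exactly $b'-1-N_j(n)$ of the coins that do so are good, so at least $1+N_j(n)$ are bad. Hence

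$$I[H_j(n)]\le\sum_{i\notin B}\frac{I[H_j(n),\ i\in\mathcal A_n,\ X_i(n)-X_j(n)\ge r]}{1+N_j(n)}.$$

Apply $T_{ji}$ to the term with index $i$. On the event in its numerator, neither $i$ nor $j$ is retired before round $n$, so the earlier decisions are unchanged and remain correct. The term becomes

$$\frac{I[H_i(n),\ j\in U_n,\ X_j(n)-X_i(n)\ge r]}{1+N_i(n)}.$$

Here we have used that $j$ is not counted by $N_i(n)$ on this event. Now use (2.3) and $w_i\le w_{b+1}$, and sum over $j$, to obtain

$$\sum_{j\in B}P[H_j(n)]\le\omega^{-r}\sum_{i\notin B}\mathbb E\left[\frac{A_i(n)}{1+N_i(n)};\ H_i(n)\right].$$

For fixed $i$ the events $H_i(n)$ are disjoint, and $H_i(n)\subseteq G_i(n)$. Lemma 2.2 therefore gives

$$Q\le\{b\,\omega+(c-b)\Gamma(b)\}\,\omega^{-r}.$$

By duality, the probability that $\sigma<\infty$ and a bad coin is recruited in round $\sigma$ is at most $\{(c-b)\omega+b\,\Gamma(c-b)\}\omega^{-r}$. Adding the two bounds proves (3.4), and the last assertion follows from (2.4). Q.E.D.

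## 4. FURTHER REMARKS ON THEOREM 3.2

For procedure E/R, Theorem 3.1 with $s=b$ and $t=c-b$ shows that the coefficient of $\omega^{-r}$ in (3.4) cannot be replaced by anything smaller than $c-1$. For fixed $\omega$, the dependence on $c$ is thus correct up to a logarithm. That argument uses very large $r$. We next show that the bound also locates the right value of $r$ for a fixed target probability.

**Lemma 4.1.** *Fix $\omega>1$ and $0<\beta<1/2$, and let $\beta c\le b\le(1-\beta)c$. Give every good coin success probability $\bar p=\sqrt\omega/(1+\sqrt\omega)$ and every bad coin success probability $\bar q=1-\bar p$, so that $w_b/w_{b+1}=\omega$. For each adaptive procedure, $P[\mathrm{cs}]\to0$ as $c\to\infty$, uniformly over such $b$ and over $r\le\log_\omega c-6\log_\omega\log c$.*

*Proof.* By duality it suffices to treat E and E/R. Put

$$d=\lfloor\log_\omega(c/\log c)\rfloor,\qquad n=2\lceil d/(\bar p-\bar q)\rceil,\qquad g=\lceil4\log_\omega n\rceil.$$

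For large $c$ we have $r\le d-g$. Let $S_k(m)=2X_k(m)-m$. Call a good coin $j$ *low* if $S_j(m)\le0$ for all $m\le n$ and $S_j(n)=-2d$, and *lagging* if $S_j(n)<-2g$. Call a bad coin $i$ *high* if $S_i(m)\ge0$ for all $m\le n$. Below, "const" denotes positive constants depending only on $\omega$.

The mean of $S_j(n)$ is within 2 of $2d$. By the ballot theorem and the local de Moivre-Laplace theorem (Feller, 1968, Chapters III and VII), a good coin is low with probability at least

$$\frac{2d}{n}P[S_j(n)=-2d]=\frac{2d}{n}\,\omega^{-d}P[S_j(n)=2d]\ge\text{const}\cdot\frac{\omega^{-d}}{\sqrt d}\ge\text{const}\cdot\frac{\sqrt{\log c}}{c}.$$

Hence a low coin exists with probability tending to one.

Let $\alpha$ be the probability that a given bad coin is high. By symmetry it satisfies the same lower bound, so $(c-b)\alpha\to\infty$. Counting nonnegative paths that end at zero also gives

$$\alpha\ge\frac1{n/2+1}\binom n{n/2}(\bar p\bar q)^{n/2}\ge\text{const}\cdot n^{-3/2}(4\bar p\bar q)^{n/2}.$$

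Markov's inequality applied to $(\bar q/\bar p)^{S_j(n)/2}$ shows that a good coin lags with probability at most

$$\omega^{-g/2}(4\bar p\bar q)^{n/2}\le n^{-2}(4\bar p\bar q)^{n/2}=o(\alpha).$$

By the inequalities of Chebyshev and Markov, with probability tending to one there are more high coins than lagging coins.

Suppose this happens, a low coin $j$ exists, and no mistake is ever made. Every high coin has tally at least that of $j$ through round $n$. By (iii), neither $j$ nor a high coin can be the first of the two to be retired before round $n$. So $j$ and all high coins are active in round $n$. At least $b'$ active coins then have tally at least $n/2-g$, whence

$$u\ge n/2-g\ge X_j(n)+r.$$

Thus $j$ is eliminated, a contradiction. Q.E.D.

**Theorem 4.1.** *Fix $\omega>1$, $0<P^*<1$, $0<\beta<1/2$ and an adaptive procedure. Let $r^*$ be the least $r$ such that $P[\mathrm{cs}]\ge P^*$ whenever $w_b/w_{b+1}\ge\omega$. Let $r_L$ be the least $r$ such that $L\ge P^*$ whenever $w_b/w_{b+1}\ge\omega$. As $c\to\infty$ with $\beta c\le b\le(1-\beta)c$,*

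$$r^*=\log_\omega c+O(\log\log c),\qquad r_L=2\log_\omega c+O(1).$$

*In particular, $r^*/r_L\to1/2$.*

*Proof.* Theorem 3.2 and Lemma 4.1 give the upper and lower bounds for $r^*$. The formula $L$ is smallest when the odds take two values with ratio $\omega$. In that case

$$1/L=\sum_k\binom bk\binom{c-b}k\omega^{-rk},$$

which lies between $1+x$ and $e^x$ for $x=b(c-b)\omega^{-r}$. Thus $r_L=\log_\omega\{b(c-b)\}+O(1)$. Q.E.D.

**Example 4.1.** The constant in Theorem 3.2 must depend on $\omega$. Give the good coins success probability $1-\varepsilon$ and the bad coins $\varepsilon<1/2$, so that $\omega=(1-\varepsilon)^2/\varepsilon^2$. Suppose that in the first $r$ rounds one good coin shows only tails, one bad coin shows only heads, and every other coin always shows its more likely face. Sampling then stops with the wrong subset, so

$$1-P[\mathrm{cs}]\ge b(c-b)\,\omega^{-r}(1-\varepsilon)^{cr}.$$

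By (3.1), the error probability never exceeds $b(c-b)\omega^{-r}$. The coefficient $b(c-b)$ in the formula is therefore exact when $\omega\to\infty$ with $r$ fixed, although procedure E/R has coefficient $c-1$ when $r\to\infty$ with $\omega$ fixed.

**Remark 4.1.** We have not optimized the constants in (2.4). For $\omega=2$ and $b=c/2$, the coefficient in (3.4) falls below $b(c-b)$ only when $c$ exceeds about one thousand, so (3.4) does not replace the formula in small experiments. We do not know whether the factor $\log c$ can be removed.

## APPENDIX: Proofs of Lemmas 2.1 and 2.2

Throughout, write $p=p_{b+1}$, $q=1-p$ and $w=p/q$.

*Proof of Lemma 2.1.* For a toss $\xi$ of a good coin $j$,

$$\mathbb E\,\omega^{\ell-\xi}=(q+\omega p)(q_j+p_j/\omega).$$

This equals one when $w_j=\omega w$ and decreases in $p_j$. Thus $\omega^{\ell n-X_j(n)}$ is a nonnegative supermartingale starting at one. Failure of some $G_j(n)$ requires it to exceed $\omega^{r-\ell}$, which has probability at most $\omega^{\ell-r}\le\omega^{1-r}$. This proves (a).

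For (b), let $f(y)=p\omega^y/(q+p\omega^y)$. Then $f$ is increasing, $\ell=\int_0^1f(y)\,dy$, and $w(1-\ell)=\int_0^1\omega^{-y}f(y)\,dy$. Chebyshev's integral inequality gives

$$\kappa:=\frac{w(1-\ell)}{\ell}\le\int_0^1\omega^{-y}dy=\frac{1-e^{-\theta}}\theta\le\frac2{2+\theta},$$

where the last step is equivalent to $\tanh(\theta/2)\le\theta/2$. For $h\le x\le n$,

$$\frac{P[Y=x]}{P[Y=x-1]}=\frac{w(n+1-x)}x\le\kappa.$$

Summing a geometric series and using $\kappa/(1-\kappa)\le2/\theta$ proves (b). Q.E.D.

*Proof of Lemma 2.2.* We use only the following property of the procedure, which follows from (iii).

$(\ast)$ The set $U_{m+1}\subseteq U_m$ is determined by the first $m$ rounds, and each coin deleted from $U_m$ has tally at time $m$ at least as large as that of each coin retained.

We put $U_0=U_1=B$, so that $(\ast)$ also holds for $m=0$.

Fix the bad coin $i$. Put $D_j(n)=X_j(n)-X_i(n)$, $J=\lceil\log_\omega b\rceil$ and $\eta=\theta/(4\omega)<1$. For $j\in B$ define

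$$\psi_j(d)=\omega^r(w/w_j)^d\times\begin{cases}-2/\theta&\text{if }d=r-1,\\ 1&\text{if }r\le d<r+J,\\ 0&\text{otherwise.}\end{cases}$$

Since $w/w_j\le1/\omega$, we have $-1/2\le\eta\psi_j\le\eta$. Let

$$M_n=\prod_{j\in U_n}\{1+\eta\psi_j(D_j(n))\}.$$

For $k\in B$, let $M_n^{(k)}$ be the same product over $U_n\setminus\{k\}$, and let $\mathcal H_k$ be generated by the entire toss sequences of coin $k$ and all bad coins.

*Step 1: a fixed round.* We claim that

$$\mathbb E[M_n^{(k)}\mid\mathcal H_k]\le b\quad\text{on }G_i(n). \tag{A.1}$$

Condition on $\mathcal H_k$, so that $h=X_i(n)+r$ is a constant with $h\ge\ell(n+1)$. For $j\ne k$ and $0\le m\le n$, let $\varphi_j(m,x)$ be the expectation of $\psi_j(D_j(n))$ when coin $j$ has tally $x$ at time $m$.

Let $Y$ be binomial with parameters $n-m$ and $p$. The probability of $y$ further heads for coin $j$ is $(q_j/q)^{n-m}(w_j/w)^yP[Y=y]$. The factor $(w_j/w)^y$ cancels against the corresponding factor in $\psi_j$, leaving

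$$\varphi_j(m,x)=\omega^r(w/w_j)^{x-X_i(n)}(q_j/q)^{n-m}\,\Phi(m,x),$$

where

$$\Phi(m,x)=\sum_{y=1}^JP[Y=z+y]-\frac2\theta P[Y=z],\qquad z=h-x-1.$$

In particular, the sign of $\varphi_j(m,x)$ does not depend on $j$, even when the good coins have different odds. Lemma 2.1(b) gives $\Phi(0,0)\le0$. Furthermore,

$$\Phi(m,x)<0\quad\Longrightarrow\quad\Phi(m,x')\le0\ \text{ for all }x'\le x. \tag{A.2}$$

Indeed, $\Phi(m,x)<0$ forces $0\le z\le n-m$. On that range each ratio $P[Y=z+y]/P[Y=z]$ is nonincreasing in $z$, by log-concavity of the binomial distribution, while $\Phi$ vanishes for $z>n-m$.

Let $V_m$ be the product of $1+\eta\varphi_j(m,X_j(m))$ over $j\in U_m\setminus\{k\}$, and let $V_m'$ be the product of the same factors over $j\in U_{m+1}\setminus\{k\}$. All factors are positive, $V_0'\le1$, and $V_n=M_n^{(k)}$. By independence of the next tosses, the conditional expectation of $V_{m+1}$ given $\mathcal H_k$ and the first $m$ rounds is $V_m'$.

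Now compare $V_m'$ with $V_m$. If all deleted factors are at least one, then $V_m'\le V_m$. If some deleted factor is less than one, then $(\ast)$ and (A.2) show that every retained factor is at most one, so $V_m'\le1$. In either case,

$$V_m'\le V_m+(\text{number of deleted factors}).$$

At most $b-1$ factors are ever deleted. Summing over $m$ gives $\mathbb E[V_n\mid\mathcal H_k]\le1+(b-1)$, which is (A.1).

*Step 2: all rounds.* Let $M^*=\sup_{n\ge1}M_nI[G_i(n)]$. We claim that for $y\ge1$,

$$P[M^*>y]\le Z/y,\qquad\text{where } Z=2b^2(J+3)\frac{\omega+1}{\omega-1}. \tag{A.3}$$

Note that $M_0\le1$. If $M^*>y$, let $n$ be the first round with $M_n>y$. Then $G_i(n)$ holds, because these events decrease in $n$.

The deletions in passing from $U_{n-1}$ to $U_n$ cannot raise the product above $\max(M_{n-1},1)\le y$. For if a deleted factor is less than one, its coin has $D_j(n-1)=r-1$, and by $(\ast)$ all retained factors are then at most one. Hence the factor of some $k\in U_n$ changes in round $n$. This implies the event

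$$\Delta_{k,n}=\{D_k(n)\ne D_k(n-1),\ \ r-2\le D_k(n-1)\le r+J\}.$$

Also $M_n^{(k)}>y/2$. Both $\Delta_{k,n}$ and $G_i(n)$ belong to $\mathcal H_k$, so (A.1) and Markov's inequality give

$$P[M^*>y]\le\frac{2b}y\sum_{k\in B}\sum_{n\ge1}P[\Delta_{k,n}].$$

Observed only when it moves, $D_k$ is a simple random walk whose odds of stepping up are $w_k/w_i\ge\omega$. Its expected number of visits to any site is at most $(\omega+1)/(\omega-1)$. There are $J+3$ sites in the definition of $\Delta_{k,n}$, and (A.3) follows.

*Step 3: the ratio.* Each coin with $D_j(n)\ge r+J$ contributes at most $\omega^{-J}\le1/b$ to $A_i(n)$. Hence the positive values of $\psi_j(D_j(n))$, $j\in U_n$, sum to at least $A_i(n)-1$. For $0\le\psi\le1$ we have $\log(1+\eta\psi)\ge\psi\log(1+\eta)$. At most $N_i(n)$ factors of $M_n$ are less than one, and each is at least $1/2$. Therefore

$$\log M_n\ge\{A_i(n)-1\}\log(1+\eta)-N_i(n)\log2.$$

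On $G_i(n)$ this gives

$$\frac{A_i(n)}{1+N_i(n)}\le1+\frac{\log\max(M^*,2)}{\log(1+\eta)}.$$

By (A.3), $\mathbb E\log\max(M^*,2)\le1+\log Z$. Since $1/\log(1+\eta)\le1+4\omega/\theta$ and $\omega/\theta\ge e$, the expectation in the lemma is at most

$$1+\Big(1+\frac{4\omega}\theta\Big)(1+\log Z)\le\frac{5\omega}\theta\log(eZ)\le\Gamma(b).$$

Q.E.D.
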